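# Removing the Non-Monotonicity of Probability of Correct Selection at No Cost to Its Series Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ranking and Selection, an additional replication can lower the Probability of Correct Selection (PCS). Existing remedies withhold replications, discard them, or guarantee improvement only on average under a prior. We show that none of these concessions is necessary. For any number of Gaussian alternatives with known variances, we construct one selection rule whose PCS strictly increases in every sample size, at every budget and every configuration with a unique best. For every vector of sampling ratios, its error probability has the same Bahadur-Rao series as that of the sample-mean rule, to all orders. Along any prescribed vector of ratios, its PCS also falls short of the sample-mean rule's by at most a prescribed tolerance, uniformly over budgets and configurations. Conversely, no monotone rule that treats tied alternatives impartially has a better series. The results extend to correlated designs, subset selection and complete ranking. We also identify two unavoidable prices of monotonicity, one in low-confidence scenarios and one for exponential alternatives.

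## 1. Introduction

Ranking and Selection (R&S) uses simulation to find the best of finitely many alternatives. A fixed-budget procedure allocates replications and then makes a selection. Research has concentrated on the allocation, and the alternative with the largest sample mean is usually selected. We call this the sample-mean (SM) rule.

For the SM rule, Chen et al. (2000) derived the optimal computing budget allocation (OCBA), and Glynn and Juneja (2004) found the exponential rate of the error probability. Shi, Peng and Tuffin (2024) refined this rate to a full series in the manner of Bahadur and Rao (1960), and used it to obtain budget-dependent sampling ratios. All three analyses recommend unequal precisions.

With unequal precisions and at least three alternatives, more data can lower the probability of correct selection (PCS). Take $k$ alternatives with equal variances and nearly equal means. Equal allocation gives a PCS close to $1/k$. Adding many replications of the best alternative alone drives it down to about $2^{1-k}$. Effects of this kind go back to Tong and Wetzell (1979), and Gupta and Miescke (1988) showed that the SM rule is not minimax under unequal precisions. Peng et al. (2015) identified non-monotonicity as a serious obstacle in low-confidence scenarios.

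Three remedies are available.

- **Change the allocation.** The policies of Peng et al. (2018) and Shi, Peng and Tuffin (2024) limit the sampling of the apparent best. They work well in experiments, but carry no guarantee of monotonicity at all configurations.
- **Select by posterior probability** (see Peng et al. 2016). Information then helps on average under the prior, but need not help at a given configuration.
- **Discard data** until the sample sizes are in fixed proportions. This is monotone, but in general it loses even the exponential rate when the actual proportions differ.

This leaves the question of whether non-monotonicity is the price of using unequal samples efficiently. We prove that, for Gaussian alternatives, it is not. Theorem 1 gives a rule that is exactly monotone and has the entire series of the SM rule, for all sampling ratios at once. Theorem 2 shows that no impartial monotone rule does better. The series of Shi, Peng and Tuffin, derived for one rule, is therefore the exact performance limit of this whole class, although the SM rule itself is outside the class.

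Two observations of Shi, Peng and Tuffin suggest the construction. They attribute non-monotonicity to simultaneous incorrect binary comparisons, and they show that such comparisons are exponentially negligible. One may therefore try to repair the SM rule near three-way ties. The difficulty is that monotonicity is an exact inequality. At ties for the best, and when the PCS is exponentially close to one, even a tiny error of the wrong sign can violate it.

Our work is also related to monotone learning. Viering, Mey and Loog (2019) asked when learning curves improve with the sample size, and Bousquet et al. (2022) showed how to make any classification algorithm monotone. We share their aim of modifying a given rule. Their setting has one sample size and permits a vanishing additive loss. Here the sample sizes vary separately, and an exponentially small probability must be preserved to all relative orders. Our lower bounds use the classical argument for similar tests (Lehmann and Romano 2005).

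Section 2 states the main results. Section 3 constructs the rule and proves Theorem 1. Section 4 treats optimality and allocation policies, Section 5 gives two limitations, and Section 6 concludes. The lemmas are proved in the appendix.

## 2. Setting and Main Results

### 2.1. Notations

Let $[k]=\{1,\dots,k\}$. We write $\Phi$ for the standard normal distribution function, $\phi$ for the standard normal density on $\mathbb R^d$, and $|\cdot|$ for the Euclidean norm. For symmetric matrices, $\Sigma'\preceq\Sigma$ means that $\Sigma-\Sigma'$ is positive semidefinite. The $\Sigma$-distance between $x$ and $y$ is $|\Sigma^{-1/2}(x-y)|$.

### 2.2. Ranking and Selection

We observe $X\sim N(m,\Sigma)$ in $\mathbb R^d$, with $m$ unknown and $\Sigma\succ0$ known. The alternatives are the vertices $a_1,\dots,a_k$ of a polytope. Put $\xi_i(x)=\langle a_i,x\rangle$. Alternative $i$ is best when $m$ lies in
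$$\mathcal C_i=\{x:\xi_i(x)\ge\xi_j(x)\text{ for all }j\}.$$
This is a convex cone with nonempty interior. We label a best alternative as 1 in the analysis. The rules do not know this label.

**Example 1 (Classical R&S).** Take $d=k$ and let the $a_i$ be the coordinate vectors. With $T_i\ge1$ replications of alternative $i$, the vector of sample means has covariance $\Sigma=\operatorname{diag}(\sigma_i^2/T_i)$. If $T_i=p_iT$, then $\Sigma=\Gamma/T$ with $\Gamma=\operatorname{diag}(\sigma_i^2/p_i)$.

**Example 2 (Other goals and designs).** Indicator vectors of subsets of a given size describe the selection of the best subset. The permutations of $(1,\dots,d)$ describe complete ranking. With common random numbers or a Gaussian linear model, take $X$ to be the generalized least-squares estimator. In each case, additional data decrease $\Sigma$ in the order $\preceq$.

A *selection rule* $\delta$ assigns a probability vector on $[k]$ to each $(X,\Sigma)$. Let $P_i^\delta(m,\Sigma)$ be the probability that it selects $i$. For the SM rule, $P_i^{\rm SM}(m,\Sigma)=P(X\in\mathcal C_i)$.

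A rule is *monotone* if $\Sigma'\preceq\Sigma$ implies $P_i^\delta(m,\Sigma')\ge P_i^\delta(m,\Sigma)$ whenever $i$ is the unique best at $m$. By continuity in $m$, the inequality then holds on all of $\mathcal C_i$.

A rule is *impartial* if, whenever exactly two alternatives tie for the best, the difference of their selection probabilities tends to zero along some sequence $\Sigma\to0$. In Example 1, every rule that is invariant under relabeling is impartial, as one sees by taking $\Sigma=I/T$.

### 2.3. The Monotone Rule and Its Expansion

**Theorem 1 (Main).** *Fix $\Sigma_0\succ0$ and $\alpha\in(0,1)$. There is an impartial rule $\delta$, defined for all $0\prec\Sigma\preceq\Sigma_0$, with the following properties at every $m$ with a unique best alternative.*

*(i) If $\Sigma'\preceq\Sigma$, then $P_1^\delta(m,\Sigma')\ge P_1^\delta(m,\Sigma)$. The inequality is strict if $k\ge3$ and $\Sigma'\ne\Sigma$.*

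*(ii) If $T\ge1$ and $\Sigma\preceq\Sigma_0/T$, then*
$$P_1^\delta(m,\Sigma)\ge P_1^{\rm SM}(m,\Sigma_0/T)-\alpha .$$

*(iii) For every $\Gamma\succ0$ there is $c>0$ such that, as $T\to\infty$,*
$$1-P_1^\delta(m,\Gamma/T)=\big(1-P_1^{\rm SM}(m,\Gamma/T)\big)\big(1+\mathcal O(e^{-c\log^2T})\big).$$

In Example 1, choose any planned ratios $p^0$ and put $\Sigma_0=\operatorname{diag}(\sigma_i^2/p_i^0)$. The rule is then defined for all sample sizes. By (i), every replication helps. By (ii), the rule loses at most $\alpha$ at any budget if the plan is followed or exceeded. By (iii), it uses the data fully, to every asymptotic order, whatever ratios are actually used.

**Theorem 2 (Optimality).** *Let $\delta'$ be any impartial monotone rule. For every $m$ with a unique best alternative and every $\Gamma\succ0$, there is $c>0$ such that*
$$1-P_1^{\delta'}(m,\Gamma/T)\ge\big(1-P_1^{\rm SM}(m,\Gamma/T)\big)\big(1-\mathcal O(e^{-cT})\big).$$
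*For diagonal $\Gamma$, it suffices that $\delta'$ be defined, impartial and monotone on diagonal covariances.*

For $j\ge2$, define
$$\Delta_j=\xi_1(m)-\xi_j(m),\qquad R_j=\frac{\Delta_j^2}{(a_1-a_j)^\top\Gamma(a_1-a_j)} .$$
In Example 1, $R_j=(m_1-m_j)^2/(\sigma_1^2/p_1+\sigma_j^2/p_j)$.

**Corollary 1.** *For every integer $n\ge0$, the rule of Theorem 1 satisfies*
$$1-P_1^\delta(m,\Gamma/T)=\sum_{j=2}^k\frac{e^{-TR_j/2}}{\sqrt{2\pi TR_j}}\left(1+\sum_{l=1}^n\frac{(-1)^l(2l-1)!!}{(TR_j)^l}+\mathcal O(T^{-n-1})\right).\tag{1}$$
*For every impartial monotone rule, (1) holds with $\ge$ in place of $=$.*

## 3. Construction Methodology

For $k=2$, the PCS of the SM rule is $\Phi$ of the standardized gap, and this rule satisfies Theorem 1. We assume $k\ge3$ throughout this section.

### 3.1. The Selection Rule

Put $\omega=\alpha/(d+2)$. Change coordinates so that $\Sigma_0=(s_0^2/2)I$, and rescale the $a_i$ by a common positive factor so that $\max|a_i-a_j|=1$. The rescaled vectors do not depend on $s_0$. In Sections 3.1–3.3, the positive constants $c,C$ depend only on these vectors and on $\omega$. We choose $s_0$ small enough in terms of the same quantities.

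Let $\xi_{(1)}\ge\dots\ge\xi_{(k)}$ be the ordered scores, and put $D_j=\xi_{(1)}-\xi_{(j)}$. Each $D_j$ is 1-Lipschitz, because a displacement $v$ changes all scores by amounts lying in one interval of length $|v|$. Let $I_i(x)$ and $L_i(x)$ indicate that alternative $i$ ranks first and last at $x$, respectively. Ties form a null set.

Let $s^2$ be the largest eigenvalue of $\Sigma$, and put $\ell=\log(1/s)$. Call $\Sigma$ *regular* if $s\le s_0$ and $\Sigma\succeq e^{-3\ell^2}I$. For regular $\Sigma$, set
$$r=s\ell^5,\qquad W=s\ell^9,\qquad w=e^{-\ell^2},\qquad \eta=e^{-\ell^3},$$
$$\varepsilon=\det\Sigma,\qquad \theta=\frac1{20k^2}\Big(1-\frac1{\log(1/\varepsilon)}\Big).$$
Note that $e^{-3d\ell^2}\le\varepsilon\le s^{2d}$. The rule has four ingredients.

**A fallback.** Let $N\sim N(0,(1+\omega)s^2I-\Sigma)$ be independent of $X$. Then $Y=X+N$ has law $N(m,(1+\omega)s^2I)$. With $h=2\Phi-1$, define
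$$B_i(x)=(1-\omega)P(x+N\in\mathcal C_i)+\omega\Big[\frac1k+\theta\sum_jh\Big(\frac{\xi_i(x)-\xi_j(x)}r\Big)\Big].$$
The $B_i$ sum to one, and the bracket lies in $[19/(20k),\,7/20]$. The slow growth of $\theta$ makes the fallback improve at a definite rate.

**A switch.** Let $g(y)=\int_0^y\min\{1,(v-1)_+\}\,dv$, and put
$$U(x)=e^{-g(D_3(x)/r)},\qquad u(x)=\frac{(U(x)-\eta)_+}{1-\eta}.$$
Then $u=1$ on $\{D_3\le r\}$ and $u=0$ on $\{D_3\ge W/4\}$. The function $U$ changes by a small relative amount over one standard error.

**A penalty.** Let
$$\tau(x)=(1-D_2(x)/w)_++(1-D_3(x)/W)_+ .$$
We move probability $\varepsilon\tau$ from the first-ranked alternative to the last-ranked one. The factor $\det\Sigma$ will force the expected penalty on the best alternative to decrease as data accumulate. This gain absorbs the errors that remain where the fallback is no longer used.

**A correction.** Put
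$$f_i=(1-u)(I_i-B_i)+\varepsilon\tau(L_i-I_i),\qquad \gamma_i=-\mathbb E_0f_i/\mathbb E_0u ,$$
where $\mathbb E_0$ is expectation under $N(0,\Sigma)$. The $\gamma_i$ sum to zero. They make the selection probabilities exactly independent of $\Sigma$ when all alternatives tie.

Now define
$$\delta_i=(1-u)I_i+u(B_i+\gamma_i)+\varepsilon\tau(L_i-I_i)=B_i+f_i+\gamma_iu.\tag{2}$$
Lemma 1 below gives $|\gamma_i|\le C\varepsilon\ell$. Hence $B_i+\gamma_i\ge\omega/(2k)\ge2\varepsilon$, and (2) is a probability vector.

**Algorithm 1 (Monotone selection).**

1. Compute $\kappa=e^{-\ell^2}$ from $\Sigma$. Replace $(X,\Sigma)$ by $(X+\kappa Z',\,\Sigma+\kappa^2I)$, where $Z'$ is an independent standard normal vector.
2. Recompute all parameters from the new covariance.
3. Select alternative $i$ with probability $\delta_i(X)$.

Step 1 multiplies $s^2$ by at most $1+\omega$ and produces a regular covariance. It preserves the order $\preceq$, because $\kappa$ increases with $s$. We may therefore study (2) for regular covariances.

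### 3.2. Derivative of the Probability of Correct Selection

Consider a Lipschitz path of regular covariances with $\dot\Sigma\succeq0$ and $\dot\Sigma\ne0$, so that information is being removed. Fix a time at which $\Sigma$ and $s$ are differentiable. Rescale time so that
$$M=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$$
has trace one. A dot on a function denotes its time derivative at fixed $x$.

Write $X=m+\Sigma^{1/2}Z$. Differentiating the Gaussian density gives
$$\frac d{dt}\mathbb Ef=\mathbb E[fS+\dot f],\qquad S=\tfrac12(Z^\top MZ-1)\in\big[-\tfrac12,\tfrac12|Z|^2\big].\tag{3}$$
Dominated convergence justifies (3) for the functions used below. They are bounded, locally Lipschitz in time uniformly in $x$, and differentiable at the chosen time for almost every $x$.

For $\rho\ge1$ we use the tail bound
$$\int_{|z|\ge\rho}(1+|z|^3)\phi(z)\,dz\le C\rho^{d+3}e^{-\rho^2/2},\tag{4}$$
where the integral may be over $\mathbb R^d$ or over any hyperplane. It follows from $e^{-|z|^2/2}\le e^{(1-\rho^2)/2}e^{-|z|^2/(2\rho^2)}$ on $\{|z|\ge\rho\}$. For $\rho\ge\ell^5/2$, the right side of (4) is at most $\eta$.

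**Lemma 1.**

*(a) We have $0\le\dot r\le r/2$, $\dot\varepsilon=\varepsilon$, $0\le\dot\tau\le2\ell$ and $|\dot u|+|\dot B_i|\le C$. Also $|u-U|\le\eta$ and $|\dot u-\dot U|\le C\ell^3\eta$.*

*(b) If $m\in\mathcal C_1$, then*
$$\frac d{dt}\mathbb EB_1\le-c\ell^{-4}\min\{1,D_k(m)/r\}.$$

*(c) If $D_k(m)\le r/2$, then $\mathbb E[(1+|Z|^3)(|f_i|+|\dot f_i|)]\le C\varepsilon\ell$. Consequently $|\gamma_i|+|\dot\gamma_i|\le C\varepsilon\ell$.*

Let $Q=\mathbb E[\tau I_1]$. Since $S\ge-1/2$, Lemma 1(a) gives the key property of the penalty:
$$\frac d{dt}\mathbb E[\varepsilon\tau I_1]=\varepsilon\,\mathbb E[\tau I_1(1+S)+\dot\tau I_1]\ge\frac{\varepsilon Q}2.\tag{5}$$

The next lemma bounds this gain from below.

**Lemma 2.** *Suppose $x^\circ\in\mathcal C_1$ satisfies $D_2(x^\circ)=0$ or $D_3(x^\circ)\le W/2$. If $x^\circ$ has $\Sigma$-distance $\rho_0$ from $m$, then*
$$\varepsilon Q\ge e^{-C\ell^2}(1+\rho_0)^{-d}e^{-\rho_0^2/2}.$$

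The following lemma shows that binary comparisons never contribute with the wrong sign, except through the region where the switch acts.

**Lemma 3.** *Suppose $m\in\mathcal C_1$ has $\Sigma$-distance at least $\rho\ge1$ from $\{D_3\le W/4\}$. Then*
$$\mathbb E[(1-u)I_1S]\le C\rho^{d+3}e^{-\rho^2/2}.$$

### 3.3. Monotonicity in Three Regimes

Fix $m\in\mathcal C_1$ with $D_k(m)>0$, and let $F=\mathbb E\delta_1(X)$. We show that $\dot F<0$. We begin with the case in which all alternatives are close.

**Proposition 1.** *If $D_k(m)\le r/2$, then $\dot F<0$.*

*Proof.* Put $v=f_1+\gamma_1u$ and $\Psi(m,t)=\mathbb Ev$, so that $F=\mathbb EB_1+\Psi$. Let $m^0$ be the orthogonal projection of $m$ onto the subspace $\{D_k=0\}$. Since $D_k$ is a norm on the orthogonal complement, $|m-m^0|\le CD_k(m)$. The function $v$ depends on $x$ only through differences of scores. The definition of $\gamma_1$ therefore gives $\Psi(m^0,t)=0$ for all $t$.

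Differentiate (3) in the mean, letting the derivative act on the Gaussian density. Lemma 1(c) applies along the segment from $m^0$ to $m$. On this segment,
$$|\nabla_m\dot\Psi|\le C\|\Sigma^{-1/2}\|\,\mathbb E[(1+|Z|^3)(|v|+|\dot v|)]\le C\|\Sigma^{-1/2}\|\varepsilon\ell\le Cs\ell .$$
The last step uses the fact that $\varepsilon$ is at most the smallest eigenvalue of $\Sigma$. Thus $|\dot\Psi(m,t)|\le CD_k(m)$. By Lemma 1(b),
$$\dot F\le D_k(m)\big(C-c\ell^{-4}r^{-1}\big)<0,$$
because $r\ell^4=s\ell^9$ is small. ∎

Next suppose that some alternative is clearly inferior, but the three best are not widely separated.

**Proposition 2.** *If $D_k(m)>r/2$ and $D_3(m)\le W/2$, then $\dot F<0$.*

*Proof.* Put $U_0=U(m)$ and $\bar B=B_1+\gamma_1$. We first record two estimates valid for every $m\in\mathcal C_1$. Since $|\log(U(X)/U_0)|\le|Z|\ell^{-5}$,
$$\mathbb E[(1+|Z|^2)|u-U_0|]\le CU_0\ell^{-5}+C\eta.\tag{6}$$

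If $U_0<1$, then $D_3(m)>r$. Label the second-best alternative as 2. Unless $|Z|\ge\ell^5$, the indicator $I_1(X)$ equals that of $\{\xi_1(X)\ge\xi_2(X)\}$. This half-space has probability at least $1/2$, and its probability is nonincreasing in the covariance. Hence
$$U_0<1\quad\Longrightarrow\quad \mathbb E[I_1S]\le\eta\ \text{ and }\ \mathbb EI_1\ge\max\{\tfrac12,P(Y\in\mathcal C_1)\}-\eta.\tag{7}$$

By (2), (3) and (5),
$$\dot F\le A_1+A_2+A_3-\varepsilon Q/2,\tag{8}$$
where
$$A_1=\mathbb E\big[((1-u)I_1+u\bar B)S+u\dot{\bar B}\big],\qquad A_2=\mathbb E[\dot u(\bar B-I_1)],\qquad A_3=\frac d{dt}\mathbb E[\varepsilon\tau L_1].$$

In $A_1$, replace $u$ by $U_0$ using (6). Then (7) and Lemma 1 give
$$A_1\le(1-U_0)\mathbb E[I_1S]+U_0\frac d{dt}\mathbb E\bar B+CU_0\ell^{-5}+C\eta\le-cU_0\ell^{-4}+C\eta .$$

For $A_2$, let $q(y)=yg'(y)$. This function is nonnegative and 3-Lipschitz, and $\dot U=Uq(D_3/r)\dot r/r$. With $q_0=q(D_3(m)/r)$, we obtain
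$$A_2\le\frac{\dot r}r\,q_0U_0\big(\mathbb E[\bar B-I_1]+C\ell^{-5}\big)+CU_0\ell^{-5}+C\ell^3\eta .$$
If $q_0>0$, then $U_0<1$, and (7) gives
$$\mathbb E[\bar B-I_1]\le\omega\big(\tfrac7{20}-\tfrac12\big)+|\gamma_1|+\eta\le-\omega/10 .$$
The first term in the bound for $A_2$ is therefore always nonpositive.

Finally, $L_1(X)=1$ requires $|Z|\ge\ell^5/2$, so $A_3\le C\ell\eta$. Lemma 2 with $x^\circ=m$ gives $\varepsilon Q\ge e^{-C\ell^2}$. Altogether,
$$\dot F\le U_0(-c\ell^{-4}+C\ell^{-5})+C\ell^3e^{-\ell^3}-\tfrac12e^{-C\ell^2}<0.\qquad∎$$

In the remaining case, the gain and the errors can both be arbitrarily small. We compare their distances from $m$.

**Proposition 3.** *If $D_3(m)>W/2$, then $\dot F<0$.*

*Proof.* Consider the closed set
$$E=\{D_3\le W/4\}\cup\{\xi_{(1)}-\xi_1\ge W/4\},$$
and let $\rho$ be its $\Sigma$-distance from $m$. Both defining functions are 1-Lipschitz, so $\rho\ge W/(4s)=\ell^9/4$. The functions $u$, $\dot u$ and $L_1$ vanish outside $E$. For $L_1$, this is because $\xi_{(1)}-\xi_1\ge D_3$ when alternative 1 ranks last.

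Inequality (8) holds for every $m$. With (4) and Lemma 3, it gives
$$\dot F\le C\ell\rho^{d+3}e^{-\rho^2/2}-\varepsilon Q/2.\tag{9}$$

Take a nearest point $x\in E$ and move it toward $m$ by $\Sigma$-distance $\ell^9/4$. The resulting point $x'$ satisfies $|x-x'|\le W/4$. There are two cases.

- If $x'$ is not interior to $\mathcal C_1$, the segment from $x'$ to $m$ contains a boundary point $x^\circ$ of $\mathcal C_1$. There $D_2(x^\circ)=0$.
- If $x'$ is interior to $\mathcal C_1$, then $\xi_{(1)}(x)-\xi_1(x)<W/4$. Hence $D_3(x)\le W/4$, and $x^\circ=x'$ satisfies $D_3(x^\circ)\le W/2$.

In both cases Lemma 2 applies with $\rho_0\le\rho-\ell^9/4$, so that $\rho^2-\rho_0^2\ge\rho\ell^9/4$. The ratio of the positive term to the negative term in (9) is at most
$$e^{C\ell^2}\rho^{2d+3}e^{-\rho\ell^9/8}.$$
Once $s_0$ is small, this is less than one for all $\rho\ge\ell^9/4$. ∎

### 3.4. Proof of Theorem 1

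The last lemma is a geometric form of the fact, used by Shi, Peng and Tuffin (2024), that simultaneous incorrect comparisons are negligible.

**Lemma 4.** *Fix $m$ with a unique best alternative and $\Gamma\succ0$, and put $R_*=\min_jR_j$. The closed ball $\mathcal E$ of $\Gamma$-radius $\sqrt{R_*}$ about $m$ lies in $\mathcal C_1$. At each of its points, at most one alternative ties with alternative 1. Moreover, there are $c_0,c>0$ such that*
$$K=\{x:\xi_1(x)-\xi_j(x)\le c_0\text{ for at least two }j\ge2\}$$
*has probability $\mathcal O(e^{-T(R_*/2+c)})$ under $N(m,\Gamma/T)$.*

*Proof of Theorem 1.* (i) Join $\Sigma'$ to $\Sigma$ by a segment and apply Step 1 of Algorithm 1 along it. The result is a path as in Section 3.2. The PCS is absolutely continuous along this path. By Propositions 1–3, its derivative is negative almost everywhere.

(ii) By (2), (6) and (7), for small $s_0$,
$$F\ge(1-U_0)\mathbb EI_1+U_0(1-\omega)P(Y\in\mathcal C_1)-\omega/2\ge P(Y\in\mathcal C_1)-2\omega .$$
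Taking Step 1 into account, the covariance of $Y$ is a multiple of $\Sigma_0$ not exceeding $(1+\omega)^2\Sigma_0/T$. The probability $P(m/\sqrt v+Z\in\mathcal C_1)$ is nonincreasing in $v$, because $\mathcal C_1$ is a convex cone containing $m$. Also, multiplying a Gaussian covariance by $(1+\omega)^2$ multiplies the density at each point by at least $(1+\omega)^{-d}$. Hence
$$P(Y\in\mathcal C_1)\ge P_1^{\rm SM}(m,\Sigma_0/T)-d\omega,$$
which proves (ii).

(iii) Let $\tilde X=X+\kappa Z'$ be the output of Step 1. The number $\zeta=w+\sqrt\kappa$ is $\mathcal O(e^{-c\log^2T})$, and $W\to0$. Suppose that $T$ is large and that
$$|\tilde X-X|\le\sqrt\kappa,\qquad X\notin K,\qquad |\xi_1(X)-\xi_j(X)|>\zeta\ \text{ for all }j\ge2 .$$
Then alternative 1 is among the top two at $\tilde X$, $D_3(\tilde X)>W$, and $D_2(\tilde X)>w$. Thus $u=\tau=0$ at $\tilde X$, and $\delta_1(\tilde X)=I_1(X)$.

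The first condition fails with probability $\mathcal O(e^{-c/\kappa})$, which decays faster than any exponential in $T$. Lemma 4 bounds the failure probability of the second. By the Mills ratio,
$$P\big(|\xi_1(X)-\xi_j(X)|\le\zeta\big)=\mathcal O(T\zeta)\,\Phi(-\sqrt{TR_j}).$$
Since $1-P_1^{\rm SM}\ge\Phi(-\sqrt{TR_*})$, part (iii) follows.

Finally, suppose that exactly two alternatives tie for the best. Then $D_3(m)>0$, so $\mathbb Eu\to0$ along $\Sigma_0/T$. Also $\varepsilon\to0$. Both selection probabilities therefore tend to $1/2$, and the rule is impartial. ∎

## 4. Optimality and Allocation Policy

### 4.1. Optimality of the Series

*Proof of Theorem 2.* Suppose that exactly alternatives 1 and $j$ tie for the best at $m'$. Take a sequence $\Sigma_n\to0$ as in the definition of impartiality. Any fixed $\Sigma$ satisfies $\Sigma_n\preceq\Sigma$ for large $n$. Monotonicity gives
$$P_1^{\delta'}(m',\Sigma)\le\liminf_nP_1^{\delta'}(m',\Sigma_n)\le\tfrac12.\tag{10}$$

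Let $J=\{j:R_j=R_*\}$. For $j\in J$, let $m^j$ be the point where $\mathcal E$ touches the hyperplane $\{\xi_1=\xi_j\}$. By Lemma 4, these points are distinct and (10) applies at each of them. Choose disjoint fixed neighborhoods $N_j$ of the $m^j$.

Under $N(m^j,\Gamma/T)$, the event that $X\in N_j$ and alternative 1 is not selected has probability at least $1/2-\mathcal O(e^{-cT})$. By the Neyman–Pearson lemma, its probability under $N(m,\Gamma/T)$ is at least
$$\Phi\big(-\sqrt{TR_*}-\mathcal O(e^{-cT})\big).$$
These events are disjoint. After decreasing $c$,
$$1-P_1^{\delta'}(m,\Gamma/T)\ge|J|\,\Phi(-\sqrt{TR_*})\big(1-\mathcal O(e^{-cT})\big).$$
The union bound gives $1-P_1^{\rm SM}\le|J|\,\Phi(-\sqrt{TR_*})(1+\mathcal O(e^{-cT}))$, which completes the proof. ∎

*Proof of Corollary 1.* Two simultaneous incorrect comparisons imply $X\in K$. By Lemma 4 and the Bonferroni inequalities, $1-P_1^{\rm SM}$ equals $\sum_j\Phi(-\sqrt{TR_j})$ up to an exponentially small relative error. Expand each normal tail and apply Theorems 1 and 2. ∎

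### 4.2. Sequential Allocation

The truncations of (1) are, up to a common factor, the objectives from which Shi, Peng and Tuffin (2024) derive their sampling ratios. Their optimality conditions therefore apply unchanged to the monotone rule. Monotonicity also survives when the ratios are learned from separate data.

**Corollary 2.** *In Example 1, let $T_i(t)\ge1$ be the number of replications of alternative $i$ available for selection at time $t$. Suppose these numbers are nondecreasing in $t$ and are determined by data independent of those replications. Then the PCS of the rule of Theorem 1 is nondecreasing in $t$, at every $m$ with a unique best alternative.*

*Proof.* Condition on the data that determine the allocation, and apply Theorem 1(i). ∎

For example, run any sequential policy on its own steering replications. When its $j$th replication goes to alternative $i$, take $j$ further replications of $i$ for selection. Steering then uses a fraction $\mathcal O(t^{-1/2})$ of the budget. If the ratios of the policy converge, summation by parts shows that the new ratios have the same limit.

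We claim no error rate for this construction. Tracking a static allocation need not preserve its exponent (Wu and Zhou 2018, Li and Wan 2026).

## 5. Extensions: Two Prices of Monotonicity

### 5.1. Low-Confidence Scenarios

Theorem 1(ii) compares the rule with the SM rule along one prescribed vector of ratios. For small $\alpha$, no monotone rule can satisfy that comparison along all ratios.

**Proposition 4.** *In Example 1, let $z_k=\Phi^{-1}(1-1/k)$. For every monotone rule there is an alternative $i$ such that, at $m=\Delta a_i$ with $\Delta>0$ and for all sample sizes,*
$$\mathrm{PCS}\le\Phi\big(\Delta\sqrt{T_i}/\sigma_i-z_k\big).$$

*Proof.* At $m=0$, all $k$ selection probabilities are nondecreasing in the sample sizes, and they sum to one. They are therefore constant, and one of them is at most $1/k$. Apply the Neyman–Pearson lemma to $m=0$ against $m=\Delta a_i$. ∎

As the other sample sizes grow, the PCS of the SM rule at this configuration tends to $\Phi(\Delta\sqrt{T_i}/\sigma_i)$. Monotonicity thus costs $z_k\sim\sqrt{2\log k}$ standard errors when the best alternative is much less precisely estimated than all the others.

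### 5.2. Exponential Alternatives

Theorem 1(iii) does not extend to skewed families, even for two alternatives.

**Proposition 5.** *Consider two exponential alternatives with means $\beta_1>\beta_2$ and sample sizes $T_i=p_iT$. Every monotone rule that is invariant under relabeling satisfies*
$$\liminf_{T\to\infty}\frac{1-\mathrm{PCS}}{1-\mathrm{PCS}^{\rm SM}}\ge\exp\left\{\frac{(p_1-p_2)(\beta_1-\beta_2)}{3(p_1\beta_2+p_2\beta_1)}\right\},$$
*and one such rule attains the bound. The bound exceeds one when $p_1>p_2$.*

*Proof.* At equal means, the selection probabilities are constant in the sample sizes, as in Proposition 4. By symmetry they equal $1/2$. The rule is thus a similar test of size $1/2$.

Under equal means, the total of all observations is complete and sufficient, and it is independent of $V=\log(\bar X_1/\bar X_2)$. By the conditional Neyman–Pearson argument (Lehmann and Romano 2005, Section 4.4), the best similar test, in either direction, selects alternative 1 when $V$ exceeds its null median $v_T$. This rule is invariant under relabeling. It is also monotone, since ignoring new observations yields another similar test.

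The null density of $V$ is proportional to $e^{-TH(v)}$, where
$$H(v)=\log(p_1e^v+p_2)-p_1v .$$
The function $H$ is strictly convex, with $H(0)=H'(0)=0$, $H''(0)=p_1p_2$ and $H'''(0)=p_1p_2(p_2-p_1)$. Laplace's method gives
$$\int_0^\infty e^{-TH}-\int_{-\infty}^0e^{-TH}=-\frac{2H'''(0)}{3TH''(0)^2}+o(T^{-1}).$$
The left side equals $2\int_0^{v_T}e^{-TH}$. Hence $Tv_T\to(p_1-p_2)/(3p_1p_2)$.

Put $b=\log(\beta_1/\beta_2)$. The ratio of the two error probabilities is $P(V<v_T-b)/P(V<-b)$ under the null law. It is asymptotic to $\exp\{Tv_T|H'(-b)|\}$. Substituting
$$|H'(-b)|=\frac{p_1p_2(\beta_1-\beta_2)}{p_1\beta_2+p_2\beta_1}$$
completes the proof. ∎

## 6. Conclusions

For Gaussian alternatives, the non-monotonicity of the PCS can be removed by changing the selection rule alone. The new rule is monotone at every configuration and budget, and it keeps every coefficient of the Bahadur-Rao series under every static allocation. Among impartial monotone rules, it is asymptotically best to all orders at every instance.

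The result is theoretical, and we report no experiments. The rule is randomized, it requires a known covariance, and its constants are not optimized. Parts (i) and (ii) of Theorem 1 hold at all budgets, but part (iii) may take effect only at very large ones. Unknown variances remain open, as do policies that use the same observations for both allocation and selection.

## Appendix. Proofs of Lemmas

**Proof of Lemma 1.** (a) Since $M\succeq0$ has trace one, $0\preceq\dot\Sigma\preceq\Sigma$ and $0\le\dot s\le s/2$. For large $\ell$, it follows that
$$\dot r/r,\ \dot W/W\in[0,\tfrac12],\qquad 0\le\dot w/w\le\ell,\qquad 0\le\dot\eta\le2\ell^2\eta .$$
These give the bounds on $\dot\tau$. Jacobi's formula gives $\dot\varepsilon=\varepsilon$, and so
$$\dot\theta=-\frac1{20k^2\log^2(1/\varepsilon)}\le-c\ell^{-4}.$$

The covariance of $N$ is at least $\omega s^2I$, and its derivative has norm at most $3s^2$. Differentiating the density of $N$ shows that $P(x+N\in\mathcal C_i)$ has a bounded time derivative. Since $yh'(y)$ is bounded, $|\dot B_i|\le C$.

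The bound $|u-U|\le\eta$ is immediate. With $y=D_3/r$, the derivative $\dot U=e^{-g(y)}yg'(y)\dot r/r$ is bounded. On $\{U>\eta\}$,
$$\dot u=\frac{\dot U}{1-\eta}-\frac{\dot\eta(1-U)}{(1-\eta)^2}.$$
On $\{U<\eta\}$, we have $\dot u=0$ and $|\dot U|\le C\ell^3\eta$. This proves (a).

(b) Put $\nu_j^2=(a_1-a_j)^\top\Sigma(a_1-a_j)\le s^2$. Gaussian convolution gives
$$\mathbb EB_1=(1-\omega)P(Y\in\mathcal C_1)+\omega\Big[\frac1k+\theta\sum_{j\ge2}h\Big(\frac{\Delta_j}{\sqrt{r^2+\nu_j^2}}\Big)\Big].$$
The first term is nonincreasing in $s$, because $\mathcal C_1$ is a convex cone containing $m$. Each summand is nonnegative and nonincreasing in time. The largest summand is at least $c\min\{1,D_k(m)/r\}$. The bound on $\dot\theta$ proves (b).

(c) The function $(1-u)(I_i-B_i)$ and its time derivative are bounded, and they vanish on $\{D_3\le r\}$. If $D_k(m)\le r/2$, then $D_3(X)>r$ requires $|Z|>\ell^5/2$. By (4), these terms contribute at most $C\eta\le C\varepsilon$. The other term of $f_i$ and its derivative are bounded by $C\varepsilon\ell$.

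At $m=0$, we have $\mathbb E_0u\ge1/2$ and $|\frac d{dt}\mathbb E_0u|\le C$. The bounds on $\gamma_i$ and $\dot\gamma_i$ now follow from (3). The bound on $\gamma_i$ itself does not involve a path. ∎

**Proof of Lemma 2.** Let $b=e^{-2\ell^2}/(1+\rho_0)$, and consider the set
$$x^\circ+\{v\in\mathcal C_1:|v|\le b\}.$$
It lies in $\mathcal C_1$ and has volume $cb^d$. On it, either $D_2\le w/2$ or $D_3\le3W/4$, so $\tau\ge1/4$.

By regularity, its points have $\Sigma$-distance at most $\rho_0+1/(1+\rho_0)$ from $m$. Since $\det\Sigma\le1$, the density of $X$ there is at least $ce^{-\rho_0^2/2}$. Thus $Q\ge cb^de^{-\rho_0^2/2}$. Multiply by $\varepsilon\ge e^{-3d\ell^2}$. ∎

**Proof of Lemma 3.** Work in the coordinates $z=\Sigma^{-1/2}(x-m)$. The cone $\mathcal C_1$ becomes a polyhedron $\mathcal P$. Its facets $\mathcal F_j$ lie in hyperplanes $\langle n_j,z\rangle=b_j$, where the $n_j$ are outward unit normals. Since $m\in\mathcal C_1$, every $b_j$ is nonnegative.

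The function $\psi=1-u$ is nonnegative and 1-Lipschitz in $z$, and it equals one on $\{|z|<\rho\}$. It vanishes on the relative boundary of every facet, because three alternatives tie for first place there.

By diagonalizing $M$, it suffices to treat $M=ee^\top$ with $|e|=1$. Integration by parts gives
$$\int_{\mathcal P}(\langle e,z\rangle^2-1)\psi\phi=\int_{\mathcal P}\langle e,z\rangle(\partial_e\psi)\phi-\sum_j\langle e,n_j\rangle\int_{\mathcal F_j}\langle e,z\rangle\psi\phi .$$

Write $e=\langle e,n_j\rangle n_j+e_j$. The restriction of $\psi$ to $\mathcal F_j$, extended by zero, is Lipschitz on the whole hyperplane. A second integration by parts, within that hyperplane, shows that the $j$th facet contributes
$$-b_j\langle e,n_j\rangle^2\int_{\mathcal F_j}\psi\phi-\langle e,n_j\rangle\int_{\mathcal F_j}(\partial_{e_j}\psi)\phi .$$
The first term is nonpositive. Every remaining integral contains a derivative of $\psi$, so it is supported on $\{|z|\ge\rho\}$. Apply (4). ∎

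**Proof of Lemma 4.** The $\Gamma$-distance from $m$ to $\{\xi_1=\xi_j\}$ is $\sqrt{R_j}$, so $\mathcal E\subseteq\mathcal C_1$. Suppose that $\xi_1=\xi_j=\xi_l$ at a point of $\mathcal E$, with $1,j,l$ distinct. Both hyperplanes then support the ellipsoid at that point, so $a_1-a_j$ and $a_1-a_l$ are parallel. This is impossible, because three vertices of a polytope are never collinear.

If $k=2$, the set $K$ is empty. Otherwise, the second smallest of the differences $\xi_1-\xi_j$, $j\ge2$, is continuous and positive on $\mathcal E$. By compactness, it exceeds some $c_0>0$ on a strictly larger concentric ellipsoid. The set $K$ lies outside that ellipsoid, and (4) gives the bound. ∎
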